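# On the Number of Restorations Produced by ℓ₁ Data Fitting and Concave Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider denoising with an ℓ₁ data term plus β times a concave potential, summed over the differences between neighboring pixels. A global minimizer can be chosen piecewise constant in β, and we ask how many pieces are needed. For ℓ₁-TV and ℓ₁-Potts the number is polynomial. We show that it is exponential in $n$ for some $n\times n$ images, for every smooth, increasing potential with negative second derivative whose slope vanishes at infinity. An upper bound matches this up to a logarithm in the exponent.

Noise removes the phenomenon on planar graphs. The number is polynomial with high probability when the data are independent with bounded densities on $[0,1]$, and the potential there has a nonvanishing third derivative or equals $t-t^2/4$. Planarity cannot be omitted. For $t-t^2/4$ there are graphs with $p$ vertices on which $2^{c\sqrt p}$ pieces survive almost every perturbation of size $c/\sqrt p$.

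**Keywords:** Concave regularization, ℓ₁ data fitting, Parametric optimization, Planar graphs, Regularization path, Smoothed analysis

## 1 Introduction

A variational restoration depends on a parameter that weighs the data against the prior. Choosing this parameter means choosing among the restorations that it can produce. We study these restorations for the cost function

$$\mathcal F_\beta(u)=\|u-v\|_1+\beta\,\Phi(u),\qquad \Phi(u)=\sum_{ij\in E}\varphi(|u_i-u_j|),\qquad \beta>0. \tag{1}$$

Here $v\in\mathbb R^p$ is the data, $E$ is the edge set of a connected graph $G$ on $p\ge2$ pixels, and $\varphi$ is increasing and strictly concave. For images, $G$ is the $n\times n$ four-neighbor grid.

Nikolova, Ng and Tam [13] introduced this family, with general forward and difference operators. In the case (1), their main theorem says that every constant region of a nonconstant minimizer fits a data sample exactly. They note that the linear system solved by a minimizer does not contain β [13, Remark 8]. They also display minimizers that persist over long intervals of β [13, Fig. 2]. So each $v$ has a finite list of restorations, and we ask how long this list can be. We denote its length by $N(v)$.

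Path lengths have mainly been studied for convex costs. The Lasso path can be exponentially long for a specially built design matrix [11], and it becomes polynomial when that matrix is perturbed [9]. One-dimensional fused lasso paths are polynomial [4, 10]. In combinatorial optimization, freely chosen weights give exponential parametric minimum cuts [5] and quasi-polynomial parametric shortest paths, the latter even in planar graphs [7, 8]. In our image problem the grid, the unit weights and the potential are all fixed, and only the gray values can be chosen.

Smoothed analysis [14] gives a general polynomial bound for two-objective problems. It requires one objective to be linear with independent random coefficients and the other to be fixed [2, 3]. It does not cover (1), where the data enter both terms and the numbers $\varphi(|v_j-v_k|)$ are dependent. I know of no earlier estimate of $N(v)$ for strictly concave potentials.

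This work has three contributions, all concerning global minimizers of (1). The assumptions H1–H3 are stated in Section 2. The four potentials in [13, Table 1] satisfy all of them.

- Under H1 and H2, the largest $N(v)$ over $n\times n$ images lies between $2^{cn}$ and $2^{Cn\log n}$ (Theorem 1).
- Under H1 and H3, on every planar graph, $N(v)$ is polynomial with high probability for independent data with bounded densities (Theorem 2).
- For a potential covered by Theorem 2, that conclusion fails on general graphs, where $N(v)$ can be exponential in $\sqrt p$ almost surely (Theorem 3).

Section 2 collects elementary facts. The worst case is treated in Section 3 and noisy data in Section 4. Section 5 contains concluding remarks, and two routine proofs are deferred to the Appendix.

## 2 Basic Properties of the Path

Put $V(\beta)=\min_u\mathcal F_\beta(u)$. In all cases considered here, $V$ is concave and piecewise affine on $(0,\infty)$. We define $N(v)$ as the number of its pieces. This is the least number of images that together contain a global minimizer for every β.

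### 2.1 Motivation

The two limiting cases of concave regularization suggest that $N(v)$ is small.

**Example 1.**

(a) For the Potts potential $\varphi(t)=1_{t>0}$, the slopes of $V$ are integers in $[0,|E|]$. Hence $N(v)\le|E|+1$.

(b) For $\varphi(t)=t$, the level-set decomposition [6] writes $V$ as an integral of minima of functions $a+\beta b$, with integers $0\le a\le p$ and $0\le b\le|E|$. Hence $N(v)\le p|E|+1$.

Neither argument applies to a strictly concave potential.

### 2.2 Preliminary results

We use the following assumptions.

**H1** $\varphi\in\mathcal C^2([0,\infty))$, $\varphi(0)=0$, $\varphi'>0$ and $\varphi''<0$.

**H2** $\varphi'(t)\to0$ as $t\to\infty$.

**H3** On $[0,1]$, either (a) $\varphi$ is $\mathcal C^3$ and $\varphi'''$ has no zero, or (b) $\varphi(t)=t-t^2/4$.

H1 is in force throughout, and it makes φ subadditive. The potentials $\alpha t/(1+\alpha t)$, $1-\alpha^t$, $\ln(1+\alpha t)$ and $(t+\varepsilon)^\alpha-\varepsilon^\alpha$ of [13] satisfy H1, H2 and H3(a). Case H3(b) is a minimax concave penalty [15] on the range of the data.

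A *plateau* of $u$ is a connected component of a set $\{i:u_i=t\}$. The next lemma is the special case of [13, Theorem 1] that we need.

**Lemma 1.** *Every plateau of a nonconstant minimizer contains a pixel with $u_i=v_i$. For every β, some minimizer takes all its values among the $v_i$.*

*Proof.* Suppose that a plateau contains no such pixel, and shift its level slightly. The data term is affine in the shift. The term Φ is strictly concave in the shift, because some edge leaves the plateau. This contradicts minimality. A constant minimizer can be replaced by a median of $v$. □

**Remark 1.** On each piece of $V$, one vector with values among the $v_i$ is a minimizer throughout, and its data term is the intercept of the piece. So $N(v)\ge K$ if there are $K$ parameters such that minimizers of this kind, taken at different parameters, have different data terms. It also follows that integer data in $\{0,\dots,L\}$ satisfy $N(v)\le pL+1$. Long paths therefore require a fine gray scale.

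**Proposition 1.** *On the $n\times n$ grid, $N(v)\le4n^{8n+2}$ for every $v$.*

The proof is a divide-and-conquer argument in the manner of Gusfield [8]. It is given in Appendix 6.1.

## 3 Exponentially Long Paths for Images

We first build a planar binary problem with exponentially many optimal solutions along a parameter. We then encode it in gray values.

### 3.1 A planar family of independent sets

The ingredients of the next lemma are classical. They are the use of a parabola to force many breakpoints (compare [5]), the crossover made of three exclusive-or gates [12], and the passage between planar quadratic binary problems and independent sets (compare [1]).

For bits $x_0,\dots,x_{m-1}$, write $X=\sum_i2^ix_i$.

**Lemma 2.** *For every $m$ there is a plane graph $\mathcal G_m$, with $m$ input vertices and real vertex weights $a_B$, such that the following hold.*

*(i) $\mathcal G_m$ is an $m\times m$ array of copies of one fixed drawing in a square, glued at terminals placed at the midpoints of the sides.*

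*(ii) For every choice of the input bits, the least weight of an independent set that agrees with them is $X^2/2+\mathrm{const}$.*

*Proof.* Place binary variables $x,y,x',y'$ at the west, north, east and south terminals of a square, and $w$ at its center. Consider

$$(x+y+w-2t_1)^2+(y+w+x'-2t_2)^2+(x+w+y'-2t_3)^2,$$

where each binary variable $t_i$ is drawn inside the triangle formed by the other three variables of its term. Join two variables when they occur in the same term. This gives a plane graph that contains the edge $xy$. The expression can be made zero exactly when $x'=x$ and $y'=y$, and it is otherwise at least 1.

Form an $m\times m$ array of these squares, and add $(x-y)^2$ on the diagonal squares. Multiply all these penalties by $4^m$. Then add $2^{i+j}xy/2$ on square $(i,j)$, for $0\le i,j<m$. Take the west terminals of the first column as inputs. The minimum over the other variables is $X^2/2$.

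This quadratic polynomial has a term $Jxy$ for each edge $xy$. Replace each edge by two parallel paths $x,t,y$ and $x,t',t'',y$, and require independence.

- If $J<0$, give $t$ the weight $J$. The least contribution is then $J(1-x)(1-y)$.
- If $J\ge0$, give $t'$ and $t''$ the weight $-J$. The least contribution is then $Jxy-J$.

The other new vertices get weight zero. All linear terms are absorbed into the weights of the original vertices, which are now pairwise nonadjacent. □

### 3.2 Realization by an image

**Theorem 1.** *Let H1 and H2 hold. There are $c,M>0$, depending only on φ, such that for every large $n$ some $n\times n$ image $v$ with values in $[0,M]$ satisfies $N(v)\ge2^{cn}$.*

*Proof.* **Step 1: the layout.** Put $\beta_0=8/\varphi'(1)$, and consider only $\beta\in(\beta_0/2,2\beta_0)$. By H2 we can fix $T\ge6$ such that

$$8\beta_0\varphi(t)<t\ \text{ for } t\ge T-2,\qquad k:=\frac{2}{\beta_0\varphi'(T)}\in\mathbb N. \tag{2}$$

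Thicken each vertex of $\mathcal G_m$ together with its half-edges, and digitize every square of the array in the same way. Each vertex becomes a connected set $B$ of pixels, called a *region*. We arrange that two regions share a pixel side exactly when their vertices are adjacent, and that each region also borders the background.

Magnify the picture by a large even factor depending on $k$. Each region can then be tiled by dominoes. We can also assign to each region $k$ background pixels, called its *tuners*. A tuner has exactly one neighbor in its region and none in another region, and no two tuners are adjacent. Regions have at most $s=s(\varphi)$ pixels, and the picture has side $O_\varphi(m)$. We extend it by background to side $n$.

Choose $R\ge4T$ so large that $\zeta=4s\varphi'(R/2)$ satisfies

$$2\beta_0\zeta\le1,\qquad k\varphi'(T+1)<\frac2{\beta_0}-\zeta,\qquad \frac2{\beta_0}+\zeta<k\varphi'(T-1). \tag{3}$$

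A *unit* is a region together with its tuners, or a single remaining pixel. The adjacency graph of the units is planar. So we can give each unit a height $h\in\{R,2R,\dots,6R\}$, with different heights on adjacent units.

Put $\eta_B=2^{i-m}$ for the region of the $i$th input. For the other regions choose $\eta_B>0$ with total at most $4^{-m-1}$. The data are as follows.

- Each domino of $B$ carries $h$ and $h+\eta_B$, except for one domino that carries $h+\eta_B$ twice.
- The tuners of $B$ carry $h-\tau_B$, where $\tau_B\in[T-2,T+1]$ is chosen in Step 3.
- Each remaining pixel carries its height $h$.

All the data lie in $[0,6R+1]$.

**Step 2: the form of the minimizers.** Let $u$ be a minimizer with values among the data. Two data values differ by at most 3 or by at least $T-2$. Suppose that $t=|u_i-v_i|\ge T-2$. Resetting $u_i$ to $v_i$ lowers the data term by $t$ and raises $\beta\Phi$ by at most $4\beta\varphi(t)$. By (2) this lowers the cost. Hence $\|u-v\|_\infty\le3$, and $u_i$ lies in the same cluster of data values as $v_i$.

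It follows that each plateau lies in one region or is a single pixel outside the regions. By Lemma 1, $u=v$ outside the regions, and $u$ takes only the values $h$ and $h+\eta_B$ on $B$.

Suppose that both values occur on $B$, so that $u$ jumps across $e\ge1$ edges inside $B$. Set $u=h$ on $B$. This saves $e\beta\varphi(\eta_B)>4e\eta_B$ on those edges. The other terms change as follows.

- The data term rises by at most $(e+2)\eta_B$, since an ordinary domino contributes only if $u$ jumps across it.
- The edges to the tuners become cheaper.
- The other edges leaving $B$ span at least $R/2$, so their cost rises by at most $\beta\zeta\eta_B\le\eta_B$.

Since $e+3\le4e$, the cost decreases, which is a contradiction. Thus $u=h+\eta_Bx_B$ on $B$, with $x_B\in\{0,1\}$.

**Step 3: tuning.** For such $u$,

$$\|u-v\|_1=\mathrm{const}-2\sum_B\eta_Bx_B,\qquad \Phi(u)=\mathrm{const}+\sum_Bf_Bx_B+\sum_{B\sim B'}J_{BB'}x_Bx_{B'}. \tag{4}$$

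Each $J_{BB'}$ is positive because $\varphi''<0$. Moreover,

$$f_B=k\big[\varphi(\tau_B+\eta_B)-\varphi(\tau_B)\big]+f_B^0,\qquad |f_B^0|\le\zeta\eta_B .$$

Neither $J_{BB'}$ nor $f_B^0$ depends on the tuners. As $\tau_B$ varies, the first term of $f_B$, divided by $\eta_B$, covers $[k\varphi'(T+1),k\varphi'(T-1)]$. By (3), for every small $\varepsilon>0$ we can choose the $\tau_B$ so that

$$f_B=2\eta_B/\beta_0+\varepsilon a_B .$$

For $j=0,\dots,2^m-1$, define $\beta_j$ by $2/\beta_j=2/\beta_0+\varepsilon2^mj$. Up to a constant,

$$\mathcal F_{\beta_j}/\beta_j=\sum_{B\sim B'}J_{BB'}x_Bx_{B'}+\varepsilon\Big(\sum_Ba_Bx_B-jX-\theta_j(x)\Big),\qquad 0\le\theta_j\le\tfrac14,$$

where $\theta_j$ collects the terms $2^mj\eta_Bx_B$ of the regions that are not inputs.

For small ε, every minimizing $x$ is an independent set. By Lemma 2 it has $X=j$, because $(X-j)^2/2\ge1/2$ otherwise. By (4), different $j$ give different data terms. Remark 1 yields $N(v)\ge2^m$, and $m$ can be taken proportional to $n$. □

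**Remark 2.** The lowest bit of $X$ alternates with $j$. So one pixel passes between being fitted exactly and not being fitted $2^m-1$ times as β increases.

## 4 Noisy Data

In Sections 4.1–4.3, $G$ is planar, so $|E|\le3p$. The $v_i$ are independent with densities at most ρ on $[0,1]$, and we may assume that they are distinct. The letter $C$ denotes constants that depend only on φ.

All breakpoints of $V$ lie in $[\beta_-,\beta_+]$, where

$$\beta_-=\frac1{p\varphi'(0)},\qquad\beta_+=\frac p{\varphi(1)} .$$

Indeed, $u=v$ is a minimizer below $\beta_-$. Above $\beta_+$ a constant is a minimizer, because $\Phi(u)\ge\varphi(1)(\max u-\min u)$ on $[0,1]^p$.

A *pattern* σ is a partition of the pixels into connected classes, with one root in each class. It defines the image that equals $v_j$ on the class with root $j$. The cost of this image is

$$f_\sigma(\beta,v)=\sum_j\nu^\sigma_jv_j+\beta\sum_{j<k}\ell^\sigma_{jk}\,\varphi(|v_j-v_k|).$$

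The integers $\nu_j^\sigma\in[-p,p]$ depend only on σ and on the ordering of the data. The integer $\ell^\sigma_{jk}$ counts the edges between the classes with roots $j$ and $k$. By Lemma 1, $V=\min_\sigma f_\sigma$.

At a breakpoint $b$, take the first patterns $\sigma^-,\sigma^+$, in some fixed order, that are optimal on the two adjacent pieces. Write

$$\Delta=f_{\sigma^+}-f_{\sigma^-}=\sum_j\nu_jv_j+\beta\Psi,\qquad\Psi=\sum_{j<k}\ell_{jk}\varphi(|v_j-v_k|). \tag{5}$$

Then $\Delta(b,v)=0$ and $0<|\Psi(v)|\le3p\varphi(1)$. Writing $\partial_j=\partial/\partial v_j$, we have

$$\partial_j\Delta=\nu_j+\beta S_j,\qquad S_j=\sum_k\ell_{jk}\,\mathrm{sign}(v_j-v_k)\,\varphi'(|v_j-v_k|). \tag{6}$$

We call $b$ *τ-sensitive* if $|\partial_j\Delta(b,v)|\ge\tau$ for some $j$.

### 4.1 Counting the sensitive breakpoints

**Lemma 3.** *The expected number of τ-sensitive breakpoints is at most $C\rho p^6/\tau^2$.*

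*Proof.* Fix $j$ and all the data except $t=v_j$. The other data cut $[0,1]$ into at most $p$ intervals, and we work on one of them. There each $f_\sigma$ is concave in $t$, and $|\partial_jf_\sigma|\le Cp^2$ for $\beta\le\beta_+$. So for fixed β the function $V$ is concave in $t$, and its slope drops by τ or more at no more than $Cp^2/\tau$ points.

Fix a pair of patterns. Let $Z$ be the set of $t$ for which this pair is attached to a breakpoint with $|\partial_j\Delta|\ge\tau$. That breakpoint is $b(t)=-\sum_i\nu_iv_i/\Psi$. This function is $\mathcal C^1$ where $\Psi\ne0$, and on $Z$ we have $|b'|=|\partial_j\Delta/\Psi|\ge\tau/(Cp)$. The area formula gives

$$|Z|\le\frac{Cp}\tau\int_0^{\beta_+}\#\{t\in Z:b(t)=\beta\}\,d\beta .$$

Now sum over all pairs. Each point $(\beta,t)$ is counted for at most one pair. At such a point both patterns are optimal, so both of their $t$-derivatives are supergradients of $V$. The slope of $V$ therefore drops there by at least τ. Hence $\sum|Z|\le Cp^4/\tau^2$.

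Multiply by ρ, and sum over the intervals and over $j$. □

### 4.2 Discarding the other breakpoints

There are exponentially many differences (5), so a union bound over all of them is useless. Planarity provides a coordinate $j$ for which (6) has only boundedly many terms.

A *short sum at $j$* is an expression

$$S=\sum_{k\in K}c_k\,\varphi'(|v_j-v_k|),$$

where $j\notin K$, $1\le|K|\le23$, and the $c_k$ are nonzero integers with $|c_k|\le3p$. Its *support* is $\{j\}\cup K$. There are at most $p^C$ short sums.

For $0<\theta<1/4$, we call $v$ *θ-generic* if (G1) holds, together with (G2a) in case H3(a) or (G2b) in case H3(b).

**(G1)** $|S|\ge\theta$ for every short sum $S$.

**(G2a)** Let $S$ be a short sum, and let $S'$ be a short sum at a pixel outside the support of $S$. Let $\nu,\nu'$ be integers in $[-2p,2p]$. If $\beta^*=-\nu/S\ge\beta_-/2$, then $|\nu'+\beta^*S'|\ge\theta$.

**(G2b)** $|P(v)|\ge\theta$ for every nonzero polynomial $P$ of degree at most 2, in at most 36 of the variables, whose coefficients lie in $\frac14\mathbb Z$ and have modulus at most $100p^2$.

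**Lemma 4.** *Under H3, the probability that $v$ is not θ-generic is at most $\rho\,p^C\theta^{1/3}$.*

The proof is given in Appendix 6.2.

**Proposition 2.** *Let H3 hold and let $v$ be θ-generic. Put $\tau=\theta^2/(C_0p^2)$, where $C_0=C_0(\varphi)$ is large enough. Then at most $p^C$ breakpoints fail to be τ-sensitive.*

*Proof.* Let $b$ be such a breakpoint, and let $H$ be the graph of the pairs $jk$ with $\ell_{jk}\ne0$. It has an edge, since $\Psi\ne0$.

For any pattern σ, the graph of the pairs with $\ell^\sigma_{jk}\ne0$ is obtained from $G$ by contracting connected sets, so it is planar. Thus $H$ lies in a union of two planar graphs. By Euler's formula,

$$\text{every subgraph of } H \text{ that has an edge has a vertex of degree between 1 and 11.} \tag{7}$$

Take such a vertex $r$ of $H$. Then $S=S_r$ is a short sum, and its support $U$ has at most 12 pixels. Put $\beta^*=-\nu_r/S$. By (G1),

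$$|b-\beta^*|=|\partial_r\Delta(b,v)|/|S|<\tau/\theta .$$

We also have $|S_j|\le6p\varphi'(0)$ for every $j$. For large $C_0$ it follows that $\beta^*\ge\beta_-/2$, so that $\nu_r\neq0$, and that

$$|\nu_j+\beta^*S_j|<\frac{\theta}{\max(1,|S|)}\qquad\text{for all }j. \tag{8}$$

*Case H3(a).* Suppose that some pixel outside $U$ has an edge in $H$. Then some such pixel $j$ has degree at most 23. Indeed, if $H-U$ has an edge, apply (7) to $H-U$. Otherwise every pixel outside $U$ has degree at most 12.

For this $j$ the sum $S_j$ is short, and (8) contradicts (G2a). So all edges of $H$ lie within $U$. Then (8) forces the integer $\nu_j$ to vanish for every $j\notin U$.

Hence $(\nu,\ell)$ is supported on at most 12 pixels. There are at most $p^C$ such pairs, and each determines $b$ through (5).

*Case H3(b).* Once the ordering of the data is fixed, the $S_j$ are affine polynomials and Ψ is a quadratic polynomial. Put

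$$P=S\sum_j\nu_jv_j-\nu_r\Psi,\qquad P_j=S\nu_j-\nu_rS_j .$$

Their coefficients lie in $\frac14\mathbb Z$ and have modulus at most $100p^2$. For $j\notin U$ we have $P_j=\partial_jP$.

By (8), $|P_j(v)|<\theta$. So (G2b) shows that $P_j$ is the zero polynomial whenever $j$ has degree at most 23.

If $H-U$ had an edge, (7) would give such a pixel $j\notin U$ with a neighbor $k\notin U$. The coefficient of $v_k$ in $P_j$ would be $-\nu_r\ell_{jk}/2\ne0$, which is impossible. Therefore every $j\notin U$ has degree at most 12, and $P_j$ is zero for all these $j$.

It follows that $P$ involves only the variables in $U$. Moreover,

$$P(v)=S\,\Delta(\beta^*,v)=S\,(\beta^*-b)\,\Psi(v),$$

so $|P(v)|\le\tau|\Psi(v)|<\theta$. By (G2b), $P$ is zero, and hence $b=\beta^*$. There are at most $p^C$ possible values of $\beta^*$. □

### 4.3 Planar graphs: a polynomial bound

**Theorem 2.** *Let H1 and H3 hold, and let $G$ be planar. Let the $v_i$ be independent with densities at most ρ on $[0,1]$. There is $C=C(\varphi)$ such that, for every $\delta\in(0,1)$,*

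$$\mathbb P\Big(N(v)\le(p\rho/\delta)^{C}\Big)\ge1-\delta .$$

*Proof.* Choose $\theta=(\delta/(2\rho p^C))^3$, with $C$ as in Lemma 4. Then $v$ is θ-generic with probability at least $1-\delta/2$. Take τ as in Proposition 2.

By Lemma 3 and Markov's inequality, with probability at least $1-\delta/2$ there are at most $C\rho p^6/(\delta\tau^2)$ sensitive breakpoints. Proposition 2 bounds the number of the others. □

**Remark 3.** For the potentials of [13], replacing $\varphi(t)$ by $\varphi(Mt)$ extends Theorem 2 to data in any fixed interval $[0,M]$. So independent uniform noise of inverse polynomial size destroys the long paths of Theorem 1, with high probability.

### 4.4 General graphs: long paths that survive noise

Without planarity, a plateau can touch many others, each of which also touches many others. This allows a perfect square in the data to appear in Φ, and a perturbation of the data leaves it a perfect square.

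**Theorem 3.** *Let H1 and H3(b) hold. There is $c>0$ such that, for arbitrarily large $p$, some connected graph on $p$ vertices and some $v^\circ\in[0.1,0.9]^p$ satisfy*

$$N(v)\ge2^{c\sqrt p}\qquad\text{for almost every }v\text{ with }\|v-v^\circ\|_\infty\le c/\sqrt p .$$

*Proof.* Let $c_0$ be a small absolute constant, and put $d=c_0/m$. Choose $\varepsilon\in[c_0d/2,c_0d]$ such that $1/(20\varepsilon)$ is an integer. The constants in $O(\cdot)$ below do not depend on $c_0$ or $m$. We first solve a weighted problem and then remove the weights.

**Step 1: a weighted graph.** It has *free nodes* and *anchors*, and each node $j$ has a center $\mu_j$.

- For each $k\le m$, six free nodes $z_{k,0},\dots,z_{k,5}$ form a cycle with edge weights 1.
- The nodes $z_{k,i}$ and $z_{k,i+3}$, for $i=0,1,2$, are called *twins*. They share a center μ and two anchors, which have center μ and nominal data $\mu-d$ and $\mu+d$. Each twin is joined to both anchors with weight $1/20$. These $3m$ centers lie in $[1/8,1/2]$ and are at least $10d$ apart.
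- Two more anchors $\omega,\omega'$ have centers and nominal data $7/8$ and $5/8$. Each $z_{k,0}$ is joined to ω, and each $z_{k,3}$ to $\omega'$, with weight 8.
- For $k\ne l$, the pairs $z_{k,0}z_{l,0}$ and $z_{k,3}z_{l,3}$ are joined with weight ε.
- Each free node is joined to ω with an additional *tuning weight* in $\varepsilon\mathbb Z\cap[0,2]$. Twins have the same tuning weight.

Call these weights $\gamma_{ij}$. Let the datum $v_j$ of each anchor lie within ε of its nominal value. For $|\lambda-1|\le10\varepsilon$ and integers $\nu_j$, consider

$$\mathcal E_\lambda(u)=\sum_{\text{anchors}}|u_j-v_j|+\sum_j\nu_ju_j+\lambda\sum_{ij}\gamma_{ij}\varphi(|u_i-u_j|)$$

on the box $|u_j-\mu_j|\le3d$.

On this box, the difference between two nodes with distinct centers has constant sign. For a free node $z$ with lower anchor $z^-$ and upper anchor $z^+$, we use the identity

$$|x-a|+|x-b|=b-a+2(a-x)_++2(x-b)_+ .$$

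This gives

$$\mathcal E_\lambda=\sum_{\text{anchors}}|u_j-v_j|+\frac\lambda{10}\sum_{z}\big[(u_{z^-}-u_z)_++(u_z-u_{z^+})_+\big]+Q_\lambda(u),$$

where $Q_\lambda$ is a quadratic polynomial that is strictly concave in each variable.

Let $u^\circ$ put the anchors at their nominal data and the free nodes at their centers. We require twins to have equal $\nu_j$, except that $\nu_{z_{k,0}}=\nu_{z_{k,3}}-1$. This exception offsets the difference $8\cdot\frac12(\frac78-\frac58)=1$ caused by the edges of weight 8. Hence twins have equal partial derivatives of $Q_1$ at $u^\circ$.

Since $\frac12\le\varphi'\le1$, we can choose the tuning weights and the integers so that

$$|\partial_zQ_1(u^\circ)|\le\varepsilon\ \text{ at free nodes},\qquad|\partial_jQ_1(u^\circ)|\le\tfrac12\ \text{ at anchors}.$$

The total edge weight is $O(1)$ at each free node and $O(m)$ at every node. In particular $\nu_j=O(m)$.

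**Step 2: its minimizers.** On the box, each partial derivative of $Q_\lambda$ differs from that of $Q_1$ at $u^\circ$ by $O(md)=O(c_0)$. So it has modulus at most $0.6$ at anchors and at most $0.05$ at free nodes.

The positive parts contribute a slope of at most $\lambda/5$ at an anchor. Hence every minimizer has $u_j=v_j$ at all anchors. Each free node then lies between its two anchors, and by strict concavity it equals one of them.

Let $\bar u$ put the anchors at their data and each free node at the midpoint of its anchors. Then $u_z=\bar u_z+s_zd_z$, where $s_z=\pm1$ and $d_z=(v_{z^+}-v_{z^-})/2\in[d-\varepsilon,d+\varepsilon]$. Since $s_z^2=1$, expanding $Q_\lambda$ about $\bar u$ gives

$$\mathcal E_\lambda=\mathrm{const}+\sum_zh_zs_zd_z+\frac\lambda2\sum_{zz'}\gamma_{zz'}s_zs_{z'}d_zd_{z'}, \tag{9}$$

where $h_z=\partial_zQ_\lambda(\bar u)=O(\varepsilon)$, and the last sum runs over edges between free nodes.

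Suppose that the signs on one six-cycle do not alternate. Making them alternate saves at least $d^2$ on the cycle. It costs at most $O(\varepsilon d+\varepsilon md^2)=O(c_0)d^2$ in the other terms. So all cycles alternate, and twins have opposite signs.

Write $y_k$ and $d_k$ for $s_z$ and $d_z$ at $z=z_{k,0}$, and put

$$X(y)=\sum_ky_kd_k,\qquad D=v_\omega-v_{\omega'} .$$

At $\bar u$, twins have equal values. Apart from the edges of weight 8, their neighbors also have equal values and weights. Since $\varphi'(t)=1-t/2$, the following identities hold exactly, whatever the perturbation:

$$h_{z_{k,0}}-h_{z_{k,3}}=4\lambda D-1,\qquad h_{z_{k,1}}=h_{z_{k,4}},\qquad h_{z_{k,2}}=h_{z_{k,5}} .$$

The edges of weight ε contribute $\lambda\varepsilon\sum_{k<l}y_ky_ld_kd_l$. Therefore (9) becomes

$$\mathcal E_\lambda=\mathrm{const}+(4\lambda D-1)X+\frac{\lambda\varepsilon}2X^2 . \tag{10}$$

For almost every choice of the data, the $2^m$ numbers $X(y)$ are distinct. Given $y$, put $\lambda_y=1/(4D+\varepsilon X(y))$. Then $|\lambda_y-1|\le10\varepsilon$, and (10) shows that $y$ is the unique minimizer at $\lambda_y$.

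**Step 3: removing the weights.** Put $q=\lceil C_1/\varepsilon\rceil$, with $C_1$ a large absolute constant. Replace node $j$ by a clique with $q$ or $q+1$ vertices. Replace each weighted edge $ij$ by a matching of $\gamma_{ij}/\varepsilon$ edges between the two cliques. Each vertex then has at most $q/8$ neighbors outside its clique.

In the clique of an anchor, one vertex receives the nominal datum of that anchor. All the other vertices of clique $j$ receive $\mu_j-2d$ or $\mu_j+2d$, and the first value occurs $\nu_j$ more times than the second. The size $q$ or $q+1$ is chosen to fit the parity. This defines $v^\circ$. Let $\|v-v^\circ\|_\infty\le\varepsilon$ and $\beta=\lambda\varepsilon$.

Let $u$ minimize $\mathcal F_\beta$. On one clique, replace $u$ by one of its medians $x$, and put $A=\sum_i|u_i-x|$. We have $\varphi(t)\ge3t/4$ on $[0,1]$, and

$$\sum_{i<i'}|u_i-u_{i'}|\ge qA/2 .$$

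So the replacement saves at least $3\beta qA/8$ inside the clique. It costs at most $(1+\beta q/8)A$ elsewhere. Since $\beta q>4$, we must have $A=0$. Thus $u$ is constant on each clique.

The level of clique $j$ lies within $3d$ of $\mu_j$. Beyond that distance the data term has slope at least $q$, whereas the regularization has slope $O(m)$, which is smaller.

On this box, $\mathcal F_\beta\ge\mathcal E_\lambda+\mathrm{const}$, with equality when every level is within $2d-\varepsilon$ of its center. The minimizers of $\mathcal E_\lambda$ satisfy this condition. They are therefore exactly the minimizers of $\mathcal F_\beta$.

Their data term is $\mathrm{const}-X(y)$, so Remark 1 gives $N(v)\ge2^m$. Finally, $p$ is of order $m^2$ and ε is of order $1/m$. □

**Remark 4.** If $v$ is uniform on the cube in Theorem 3, its coordinates are independent with densities $O(\sqrt p)$. All the hypotheses of Theorem 2 then hold except planarity, and its conclusion fails with probability one for large $p$ and fixed δ.

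## 5 Concluding Remarks

Under H1 and H2, an image can have exponentially many restorations, although ℓ₁-TV and ℓ₁-Potts always give polynomially many. Under H3, noise restores a polynomial bound on planar graphs, because the contacts between plateaus form a sparse graph. On general graphs noise need not help.

Several questions remain. The bounds in Theorem 1 and Proposition 1 differ by a logarithm in the exponent. The exponent in Theorem 2 is large, and the theorem does not bound the expectation of $N(v)$. Theorem 3 uses a potential that is exactly quadratic on the data range. I do not know whether it has an analogue under H3(a), or on three-dimensional grids.

## 6 Appendix

### 6.1 Proof of Proposition 1

By Lemma 1, we may restrict all pixel values to the at most $p=n^2$ data values. Fix such values outside a rectangle with sides at most $L$, and minimize over the pixels inside it. Let $\Pi(L)$ be the largest number of pieces of the resulting function of β, so that $\Pi(0)=1$.

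There are at most $p^{2L}$ ways to assign values to the middle row and column. Each assignment leaves four independent rectangles with sides at most $\lfloor L/2\rfloor$. A sum or a minimum of concave piecewise affine functions has at most as many pieces as these functions have in total. Hence

$$\Pi(L)\le4p^{2L}\,\Pi(\lfloor L/2\rfloor).$$

Iterating gives $N(v)\le4n^2p^{4n}=4n^{8n+2}$. □

### 6.2 Proof of Lemma 4

There are at most $p^C$ conditions. It is enough to show that each fails with probability at most $C\rho p^2\theta^{1/3}$.

*Condition (G1).* Let $S$ be a short sum at $j$. Fix all the data except one $v_k$ with $k\in K$. On each side of $v_j$, the derivative of $S$ in $v_k$ has modulus at least $\min_{[0,1]}|\varphi''|$. The failure probability is therefore at most $C\rho\theta$.

*Condition (G2a).* Let $S'$ be a short sum at $j$. The same argument, with $\varphi'''$ in place of $\varphi''$, gives

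$$\mathbb P\big(|\partial_jS'|<\theta^{1/3}\big)\le C\rho\theta^{1/3}.$$

Now fix all the data except $t=v_j$. This fixes $\beta^*$, because $j$ is outside the support of $S$.

Apart from at most 23 points, $S'$ is $\mathcal C^2$ in $t$, with second derivative at most $Cp$ in modulus. So $[0,1]$ splits into at most $Cp\theta^{-1/3}$ intervals on which $S'$ is $\mathcal C^2$ and $\partial_jS'$ varies by at most $\theta^{1/3}/2$.

Consider one of these intervals that contains a point with $|\partial_jS'|\ge\theta^{1/3}$. On it, the set where $|\nu'+\beta^*S'|<\theta$ has length at most $4\theta^{2/3}/\beta^*\le Cp\theta^{2/3}$. Summing over the intervals and multiplying by ρ gives the bound.

*Condition (G2b).* Every nonzero coefficient of $P$ has modulus at least $1/4$.

- If $P$ contains a square $v_j^2$, then for fixed values of the other data the set of $v_j$ with $|P|<\theta$ has length at most $C\sqrt\theta$.
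- If $P$ contains no square but contains a product $v_jv_k$, the coefficient of $v_j$ has modulus at least $\sqrt\theta$, except with probability $8\rho\sqrt\theta$. When it does, the set of $v_j$ with $|P|<\theta$ has length at most $2\sqrt\theta$.
- If $P$ is affine and nonconstant, the failure probability is at most $8\rho\theta$.
- If $P$ is a nonzero constant, then $|P|\ge1/4>\theta$. □
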